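# Probabilities of Causation: A Complete Graphical Criterion for Transporting Bounds Between Subpopulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Li asked whether data from one subpopulation can tighten the bounds on probabilities of causation (PoCs) in another. They found no gain when every mechanism may differ, and left open what causal structure would change. We answer this for every selection diagram with latent confounders, both when the target has no data and when it has all of its observational and experimental distributions. In the second case, the other subpopulation must supply something that no experiment in the target can. This is possible exactly when the diagram contains a structure that we call a channel, which can be detected in cubic time. Without a channel, no PoC bound ever changes. With one, there are strictly positive data for which an interval of width at least $1/4-\varepsilon$ shrinks to width at most $\varepsilon$.

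## 1 Introduction

A probability of causation compares the outcomes of one individual under two treatments. Experiments reveal only one of these outcomes, so even a population that has been studied exhaustively usually leaves its PoCs in a wide interval [Tian and Pearl, 2000]. It is then natural to look for evidence in other populations.

Xie and Li [2026] studied this possibility for two subpopulations, $c$ and $c'$. At each level of data availability that they considered, the data of $c$ dropped out of the tight bounds for $c'$. Their model lets every mechanism depend on the subpopulation. They posed transportability under structural assumptions as an open direction.

For causal effects, a source population only stands in for experiments that the target lacks. We show that for PoCs it can do more, and we characterize the diagrams in which it can. The characterization rests on a decomposition of confounded components into smaller *blocks*. Counterfactual constraints can be passed along any path inside a block, whereas different blocks can be modified separately without changing the data.

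### 1.1 Motivating Example

A health agency sends one of two vaccination invitations at random. Adults and youths decide whether to vaccinate by the same mechanism, but the disease may behave in entirely different ways in the two groups. The agency has both a survey and a randomized trial of youths. It wants the fraction of youths who would stay healthy if and only if vaccinated.

Adult outcomes seem irrelevant, since the outcome mechanism is not shared and every causal effect in youths is already known. Yet in Section 4 an adult survey reduces the bounds on this fraction from $[0,1/3]$ to a point.

## 2 Preliminaries and Related Work

Let $G$ be an acyclic diagram with directed and bidirected edges on finite-valued variables $\mathbf V$. It contains a directed path from the treatment $X$ to the outcome $Y$. Variables joined by a bidirected edge are *spouses*. We write $\mathrm{pa}(W)$ for the parents of $W$, $\mathrm{sp}[W]$ for $W$ together with its spouses, and $\mathrm{De}(X)$ for $X$ together with its descendants.

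Only spouses may share a latent cause. We may therefore use independent latents with arbitrary ranges, one for each maximal clique of the bidirected graph, with private noise absorbed into them. The *inputs* $\mathrm{In}(W)$ are the parents of $W$ and the latents of the cliques containing $W$. A *model* gives laws to the latents and gives each $W$ a mechanism $f_W$, which is a function of its inputs.

**Definition 2.1 (Two subpopulations).** Let $C\notin\mathbf V$ be a binary characteristic independent of the latents. Its children are *shifted*, and the other variables are *invariant*. A *two-population model* $F=(F^c,F^{c'})$ is a pair of models on the same latents that have the same mechanism at every invariant variable. We never count $C$ as a parent or an input.

This is the selection diagram setting of Pearl and Bareinboim [2011]. It also covers a $C$ whose only cause is a single latent. Conditioning on such a $C$ changes only that latent's law, which amounts to shifting its other children. The model of Xie and Li is $X\to Y$, $X\leftrightarrow Y$ with both variables shifted.

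**Definition 2.2 (Complete data).** For a configuration $v$ of $\mathbf V$, let $R_W(v)$ be the output of $f_W$ when the parents of $W$ take their values in $v$. The *complete data* of a model are the laws of the vectors $R(v)=(R_W(v))_{W\in\mathbf V}$, one for each $v$. They are *positive* if each law has full support.

For binary variables, complete data are equivalent to all observational and experimental distributions. Indeed,

$$P(v_S\mid do(v_{\mathbf V\setminus S}))=P(R_S(v)=v_S),$$

and inclusion–exclusion recovers the law of $R(v)$. The same holds for vectors of separately manipulable bits. For general ranges, complete data also record the value that a manipulated variable would have taken on its own [Richardson and Robins, 2013].

**Definition 2.3 (PoCs).** A *regime* assigns values to a possibly empty subset of $\mathbf V\setminus\{X,Y\}$, using a known distribution independent of the latents. A *$c'$-PoC* is any function of the joint law, in $c'$ and under some regime, of $X$ and all potential outcomes $Y_x$.

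The main example is the probability of necessity and sufficiency, $c'\text{-PNS}=P(y_x,y'_{x'}\mid c')$. Here $x,x'$ are treatment values and $y,y'$ are complementary events about $Y$. The empty regime gives the *ordinary* PNS. The probabilities of necessity (PN) and sufficiency (PS), the effect of treatment on the treated, and their multivalued versions are also included. *Tight bounds* are the infimum and supremum over all models that fit the available data.

We use one external result.

**Theorem 2.4 (Rosset et al. [2018]).** *Fix a finite network of independent sources and finite-valued outputs, each output being a function of specified sources. There is a finite bound such that every attainable output law is attainable with sources whose cardinalities are within that bound.*

Take the outputs to be the response functions $v\mapsto R_W(v)$, with a pair of them for each shifted variable. The possible joint laws of response functions then form a compact set.

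**Related work.** Correa et al. [2022] characterize when a counterfactual is point-transportable, and Cinelli and Pearl [2021] use invariance of PoCs to generalize trials. Jalaldoust et al. [2024] compute transport bounds by optimizing over the canonical models of Zhang et al. [2022]. Sani and Mastakouri [2023] tighten PNS bounds with an external dataset in specific diagrams without latent confounding. Within one population, Shu and Li [2026] give sharp bounds for discrete PoCs without structural assumptions, and Maringgele and Etesami [2026] give sufficient graphical conditions for an experiment to be useless. None of these gives a necessary and sufficient graphical condition for another population to improve a bound.

Our proofs adapt four known devices:

- overlap components of set systems [Fulkerson and Gross, 1965];
- simulation of a latent by a variable that sees all inputs of its neighbors [Evans, 2016];
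- use of a latent as a measurement setting [Fritz, 2012];
- chains of events that are exclusive when adjacent and independent otherwise [Shearer, 1985].

## 3 Main Results

Complete data for $c$ are available throughout. All proofs are in Appendix A.

### 3.1 Graphical Formulation

**Definition 3.1 (Blocks).** A variable $B$ *covers* $W$ if $\mathrm{In}(W)\subseteq\mathrm{In}(B)$, and *strictly covers* it if the inclusion is proper. Two spouses are *linked* if neither strictly covers the other. The *blocks* are the connected components of the links.

Equivalently, $B$ covers $W$ when $\mathrm{pa}(W)\subseteq\mathrm{pa}(B)$ and $\mathrm{sp}[W]\subseteq\mathrm{sp}[B]$. In particular, $B$ is then $W$ itself or a spouse of $W$.

**Definition 3.2 (Channel).** Call a variable *causal* if it differs from $X$ and lies on a directed path from $X$ to $Y$.

- A *bridge* is a variable that is covered by an invariant variable and has a shifted spouse that does not cover it.
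- A *terminal* is a variable that is covered by a causal variable and has a parent in $\mathrm{De}(X)$.
- A *channel* is a block that contains a bridge and a terminal, possibly the same variable.

Information from $c$ enters at a bridge and reaches the outcome through a terminal. Every causal variable is a terminal. Comparing the parent and spouse sets of all pairs detects a channel in $O(|\mathbf V|^3)$ time.

### 3.2 No Data for $c'$

This case is elementary.

**Proposition 3.3.** *Suppose that no data for $c'$ are available. If some directed path from $X$ to $Y$ has only shifted variables after $X$, then the tight bounds on the ordinary $c'$-PNS are always $[0,1]$. Otherwise, for every $\varepsilon>0$, there are positive data for $c$ that imply $c'\text{-PNS}\le\varepsilon$.*

### 3.3 With Observational and Experimental Data for $c'$

Now suppose that $c'$ has complete data of its own.

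**Theorem 3.4.** *Suppose that $G$ has no channel. For all finite ranges and all data compatible with $G$, adding the complete data of $c$ to those of $c'$ leaves the set of possible values of every $c'$-PoC unchanged.*

**Theorem 3.5.** *Suppose that $G$ has a channel, and let $\varepsilon>0$. There are a two-population model with bit-vector variables and positive data, values $x,x'$, an event $y$, and a regime such that the tight bounds on $c'$-PNS have*

- *width at least $1/4-\varepsilon$, given the complete data of $c'$;*
- *width at most $\varepsilon$, given the complete data of both $c$ and $c'$.*

*If no two spouses have a common parent in $\mathrm{De}(X)$, this holds for the ordinary $c'$-PNS.*

**Corollary 3.6.** *Data from $c$ can tighten some $c'$-PoC beyond the complete data of $c'$ if and only if $G$ has a channel. If all variables other than $X$ and $Y$ are non-descendants of $X$, they can tighten the ordinary $c'$-PNS if and only if the block of $Y$ contains a bridge.*

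The second statement follows because $Y$ is then the only variable with a parent in $\mathrm{De}(X)$. Note that the constant $1/4$ does not depend on the diagram or on the distance from the bridge to the outcome.

## 4 Example

Return to the vaccine study, with adults $c$, youths $c'$ and invitation $Z\in\{0,1\}$. The diagram is $Z\to X\to Y$, $X\leftrightarrow Y$, and only $Y$ is shifted. The variables $X$ and $Y$ form a block, in which $X$ is a bridge and $Y$ is a terminal.

**Table 1:** Survey and trial results ($x$: vaccinated, $y$: healthy).

| | $P(x,y\mid z)$ | $P(x,y'\mid z)$ | $P(x',y\mid z)$ | $P(x',y'\mid z)$ | $P(y_x)=P(y_{x'})$ |
|---|---|---|---|---|---|
| Adults, $z=0$ | 2/3 | 0 | 0 | 1/3 | 2/3 |
| Adults, $z=1$ | 1/3 | 1/3 | 1/3 | 0 | 2/3 |
| Youths, either $z$ | 1/3 | 1/3 | 0 | 1/3 | 1/3 |

Call someone an *always-taker* if they vaccinate under both invitations. For youths, $P(x,y\mid z)=P(y_x)$ and $P(x',y\mid z)=0$ for both $z$. Hence $y_x$ and $y_{x'}$ are both subsets of the always-takers, each of probability $1/3$.

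Two models fit the youth data.

1. Always-takers have probability $2/3$, nobody else vaccinates, and $y_x,y_{x'}$ are disjoint. Then PNS $=1/3$, the Tian–Pearl upper bound, and PN $=1$.
2. Always-takers have probability $1/3$, and each invitation attracts a different further third. Then PNS $=$ PN $=0$.

The adult data rule out the first model. Every adult who vaccinates under $z=0$ satisfies $y_x$, so always-takers have probability at most $P(x,y\mid z=1,c)=1/3$. This carries over to youths because $X$ is invariant, and so $y_x$ and $y_{x'}$ coincide in youths. The second model does fit the adult data: let adults be healthy exactly when they would vaccinate under $z=0$.

The bounds on $c'$-PNS therefore shrink from $[0,1/3]$ to $\{0\}$, and those on $c'$-PN from $[0,1]$ to $\{0\}$.

## 5 Results for Standard Diagrams

Table 2 applies the criterion to familiar diagrams. Wherever it lists a channel, Theorem 3.5 applies to the ordinary PNS.

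**Table 2:** When $c$ can improve on the complete data of $c'$.

| Diagram | A channel exists exactly when |
|---|---|
| No bidirected edges | never |
| $X\to Y,\ X\leftrightarrow Y$ | $X$ is shifted and $Y$ is not |
| $Z\to X\to Y,\ X\leftrightarrow Y$ | exactly one of $X,Y$ is shifted |
| $X\to M\to Y,\ X\leftrightarrow Y$ | $X$ is shifted and $Y$ is not |
| $X\to M\to Y,\ M\leftrightarrow Y$ | exactly one of $M,Y$ is shifted |
| $W\leftarrow X\to Y,\ W\leftrightarrow Y$ | never |
| $X\to Y\leftrightarrow W\leftrightarrow Z$ | exactly one of $W,Y$ is shifted, or $Z$ is shifted and $W$ is not |

The last row shows that a shift in a variable independent of both treatment and outcome can be enough.

## 6 Conclusion

A channel is necessary and sufficient for one subpopulation to improve on everything that experiments reveal about the PoCs of another. A channel requires latent confounding, but it does not require any shared mechanism on the paths from treatment to outcome.

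The converse direction has two limits. Theorem 3.5 chooses the ranges of the variables, including $X$ and $Y$, so a channel need not yield a gain for prescribed small ranges. When spouses share a parent in $\mathrm{De}(X)$, it may also use a nonempty regime. Theorem 3.4 has neither limit. Targets with some but not all of their data are not characterized here.

## A Technical Appendices

### A.1 The Structure of Blocks

The *cone* of a block $K$ is the set of variables covered by some member of $K$. It is connected by bidirected edges. For a set $L$, let $\partial L$ be the set of variables outside $L$ that have a spouse in $L$.

Call a block *tied* if some member is covered by an invariant variable. Call it *probed* if some member has a shifted spouse that does not cover it.

**Lemma A.1.** *Let $K$ be a block with cone $L$.*

(a) *Every $B\in\partial L$ strictly covers every member of $L$.*

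(b) *Two cones are either nested, or disjoint with no bidirected edge between them.*

(c) *If a block $K'\ne K$ meets $L$, its cone is a proper subset of $L$.*

(d) *If $K$ is tied and probed, it contains a bridge.*

*Proof.* (a) The variable $B$ is a spouse of a variable covered by some $W\in K$, so it is a spouse of $W$. It is neither linked to $W$ nor covered by $W$, so it strictly covers $W$. It is therefore a spouse of every variable linked to $W$, and the argument propagates through $K$.

(b) A cone that meets $L\cup\partial L$ and is not contained in $L$ contains a member of $\partial L$, by connectedness. By (a), it contains $L$.

(c) By (a), no link leaves $L$, so $K'$ and its cone lie in $L$. Suppose the two cones are equal. A member of $K$ with maximal input set is covered by a member of $K'$, which is in turn covered by a member of $K$. The first two then have equal inputs and lie in the same block, a contradiction.

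(d) Let the invariant variable $A$ cover a member of $K$. If $A\notin K$, then by (c) the cone of its block properly contains $L$, and $A\notin L$. By (a), $A$ covers all of $K$, so the member witnessing that $K$ is probed is a bridge.

Now let $A\in K$, and suppose that $K$ has no bridge. Let $W\in K$ have the same inputs as an invariant variable. A variable linked to $W$ either has those same inputs or fails to cover $W$. In the latter case it is invariant, since $W$ is not a bridge. Starting from $A$, every member of $K$ thus has the inputs of an invariant variable. The member witnessing that $K$ is probed is then a bridge, a contradiction. ∎

### A.2 Proof of Theorem 3.4

A *model on $L$* specifies mechanisms only for the variables in $L$, with their usual inputs. Its responses and data are defined as before.

**Lemma A.2 (Replacement).** *Let $J\subseteq L$, where $J$ is a cone. Let $F$ be a model on $L$, and let $N$ be a model on $J$ with the same complete data as $F|_J$. There is a model on $L$ that equals $N$ on $J$ and equals $F$ outside $J\cup\partial J$, with the following property. For each assignment $z$ to the parents of the members of $J$, the joint law of $(R(v):v\text{ extends }z)$ is the same as in $F$.*

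*Proof.* Let $U_J$ be the latents that feed $J$. They feed only $J\cup\partial J$. Replace them by the latents of $N$. To one of these, append independent variables $U^{z,r}$, where $U^{z,r}$ has the law of $U_J$ given $R_J(z)=r$ under $F$.

By Lemma A.1(a), each $B\in L\cap\partial J$ can read $z$ and compute the response $r$ of $N$ at $z$. Let $B$ run its old mechanism with $U^{z,r}$ in place of $U_J$. For fixed $z$, the resulting pair $(r,U^{z,r})$ has the law of $(R_J(z),U_J)$ under $F$, and it is independent of the remaining latents. ∎

We call this *inserting* $N$ into $F$. Insertion preserves complete data.

Let $Q$ consist of $X$, its non-descendants and the causal variables. The set $Q$ is closed under taking parents, and only its causal members have parents in $\mathrm{De}(X)$. For a model $F$ on $L$, let $\Phi(F)$ be the family of joint laws of

$$\bigl(R_{Q\cap L}(v): v\text{ extends }w\bigr),$$

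one for each assignment $w$ to $\mathbf V\setminus\mathrm{De}(X)$.

Under any regime, the non-descendants of $X$ take the same values for all treatments. An event specifying the natural value of $X$ and the values of $Q$ under every treatment therefore involves only one $w$. So for $L=\mathbf V$, the family $\Phi$ determines every PoC.

Fix a two-population model $F$, and any model $F^*$ with the same complete data as $F^{c'}$.

**Claim.** *Every cone $L$ carries a two-population model $N_L$ such that:*

1. *its complete data agree with those of $F|_L$ in both subpopulations;*
2. *$\Phi(N_L^{c'})=\Phi(F^*|_L)$;*
3. *if $\partial L$ contains an invariant variable, then for every $v$ the joint law of $(R_L^c(v),R_L^{c'}(v))$ is as in $F$.*

By Lemma A.1(b), the maximal cones partition $\mathbf V$ and share no latents. The claim thus yields a model that fits all the data and has the PoCs of $F^*$, which proves the theorem.

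We prove the claim by induction on $|L|$. Let $K$ be the block whose cone is $L$.

**Case 1: $K$ is not probed.** Let $S\in L$ be shifted. It lies in $\mathrm{sp}[W]$ for some $W\in K$, and so it covers $W$. It then lies in $\mathrm{sp}[W']$ for every $W'$ linked to $W$. Continuing in this way, $S$ covers all of $L$.

Set $N_L^{c'}=F^*|_L$, and let the invariant variables use the same mechanisms in $c$. Every shifted variable can compute $R_L^{c'}(v)$. Using extra randomness in a common latent, the shifted variables jointly draw their responses in $c$ from the conditional law, under $F$, of $R_L^c(v)$ given $R_L^{c'}(v)$. This law depends on $v$ only through parents of members of $L$, and it leaves the invariant coordinates unchanged. All three properties hold.

**Case 2: $K$ is probed and has no causal member.** Let $J$ range over the maximal cones among those of blocks containing a causal variable of $L$. By Lemma A.1, these are proper subsets of $L$ with no bidirected edges between them. Insert each $N_J$ into $F|_L$ in one of two ways.

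- If $\partial J$ is entirely shifted, insert separately in the two subpopulations.
- Otherwise, apply Lemma A.2 to the paired responses $(R^c,R^{c'})$, as property 3 permits. A boundary variable then feeds the same substitute latents to both of its mechanisms, so invariance is preserved.

Property 1 follows. An invariant member of $\partial L$ belongs to every $\partial J$. In that situation all insertions are paired, which gives property 3.

A member of $L\cap\partial J$ covers a causal variable, so it has a parent in $\mathrm{De}(X)$. It is not causal, because it lies in none of the chosen cones. Hence it is not in $Q$. The sets $Q\cap J$ and the remainder of $Q\cap L$ therefore share no latents, and $\Phi$ factorizes over them in every model. On each $Q\cap J$, it agrees with $F^*$ by induction. The remainder has no parents in $\mathrm{De}(X)$, so its factor is determined by the data. This gives property 2.

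**Case 3: $K$ is probed and has a causal member.** Since there is no channel, $K$ is not tied, by Lemma A.1(d). So $K\cup\partial L$ is entirely shifted, and property 3 is vacuous.

Let $J$ range over the maximal cones among those of blocks containing an invariant variable of $L$. Again these are proper subsets with no bidirected edges between them. All other variables of $L$ are shifted. We may therefore build the two subpopulations separately, provided that they restrict to $N_J$ on each $J$.

For $c$, insert every $N_J^c$ into $F^c|_L$. For $c'$, start from $F^*|_L$ and consider each $J$, with its block $K'$. If $K'$ is not probed, Case 1 gives $N_J^{c'}=F^*|_J$, and we change nothing. If $K'$ is probed, it contains a bridge and hence no terminal. We then insert $N_J^{c'}$, which preserves $\Phi$ for one of two reasons.

- If no member of $J$ has a parent in $\mathrm{De}(X)$, then $w$ determines $z$, and Lemma A.2 applies.
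- Otherwise some $T\in K'$ has such a parent. Each member of $\partial J$ covers $T$, so it has that parent too. It is not causal, since $T$ is not a terminal. Thus $\partial J\cap Q=\emptyset$, and $\Phi$ factorizes over $Q\cap J$ and the rest. Neither factor changes.

Properties 1 and 2 follow. ∎

### A.3 Proof of Theorem 3.5

We build a two-population model $F$ and a rival $F^*$ for $c'$. The data of $c$ force a hidden event to be large. This constraint passes along the channel until it determines the response of a terminal. The rival uses smaller hidden events, which the data of $c'$ cannot detect.

#### Step 1: A chain of sites

Take a shortest path of links $V_1,\dots,V_k=T$ from a bridge to a terminal, where $k\ge1$. Variables with equal inputs are interchangeable as bridges, as terminals and in links. By minimality, neither of two consecutive variables covers the other. Nonconsecutive variables are not linked.

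If $k\ge2$ and $V_2$ is shifted, put $V_0=V_2$. Otherwise let $V_0$ be a shifted spouse of $V_1$ that does not cover $V_1$. Call a position $1\le i<k$

- *open* if $V_{i-1}$ and $V_{i+1}$ share no latent;
- *down* if $V_{i-1}$ covers $V_{i+1}$;
- *up* if $V_{i+1}$ strictly covers $V_{i-1}$.

These cases are exhaustive for $i\ge2$. Position 1 is open or down. Indeed, if $V_0\ne V_2$, then $V_2$ is invariant and not a bridge, so every shifted spouse covers it.

Suppose that $i$ is up and $i+1$ is down. If $V_{i+2}$ covered $V_{i-1}$, then so would $V_i$. If $V_{i-1}$ covered $V_{i+2}$, then so would $V_{i+1}$. Both are impossible. As $V_{i-1}$ and $V_{i+2}$ are not linked, they share no latent.

Merge each such pair of positions into one *open site*, with *holders* $V_i,V_{i+1}$ and inputs $\mathrm{In}(V_i)\cap\mathrm{In}(V_{i+1})$. Every other position, including $0$ and $k$, is a site with one holder and that holder's inputs. Open positions are open sites, and unmerged up or down positions are *closed* sites.

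Number the sites $0,\dots,\ell$, with input sets $I_0,\dots,I_\ell$. Sites $0$, $1$ and $\ell$ are unmerged. The sites have three properties.

**(S1)** If site $i$ is open, $I_{i-1}$ and $I_{i+1}$ share no latent.

**(S2)** A closed site $i$ has a *switch*. This is either a parent $Z\in I_i$ that lies in no neighboring input set, or a variable $E$ that has a latent in $I_i$ and none in a neighboring input set. Site $\ell$ also has a switch.

To see this, note that in the original path one neighbor of a closed position covers the other neighbor but does not cover the holder. That neighbor lacks a parent or a spouse of the holder, which serves as the switch. For site $\ell$, use the fact that $V_{k-1}$ does not cover $T$.

**(S3)** There are latents $U_i\in I_i\cap I_{i+1}$, for $0\le i<\ell$, with $U_i=U_{i-1}$ whenever site $i$ is closed.

Between two consecutive non-closed sites, all down positions precede all up positions. Choose a latent shared by the two consecutive variables at which the downs end and the ups begin. The covering relations carry it left through the downs and right through the ups. They also carry it to the outer holder of a merged site at either end.

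Add to site 1 an invariant holder $A$ that covers $V_1$. Add to site $\ell$ a causal holder $M$ that covers $T$.

Let $D$ be a member of $\mathrm{pa}(T)\cap\mathrm{De}(X)$ at least directed distance from $X$. Fix a directed path $\pi$ that consists of a shortest path from $X$ to $D$, the edge $D\to M$, and a path from $M$ to $Y$. By minimality, acyclicity and $\mathrm{pa}(T)\subseteq\mathrm{pa}(M)$, the variable $D$ is the only parent of $T$ on $\pi$.

The chain has *type I* if $D\notin I_{\ell-1}$, and *type II* otherwise.

#### Step 2: The two models

Each variable has separate bits for each of its roles, and every holder of a site reports that site's output. Each variable on $\pi$ has a *message bit*. Let $p$ be the message bit of $D$, as read by its children.

Each switch supplies a bit $s_i$. A switch $Z$ has a dedicated bit, which its own mechanism sets to 0 and which site $i$ reads as $s_i$. For a switch $E$, the bit $s_i$ is a fresh fair coin in the shared latent, reported both by $E$ and by site $i$.

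Store a uniform seed $\xi_i\in[0,1]$ in $U_i$. Take $\xi_i=\xi_{i-1}$ at closed sites, and otherwise use independent seeds. For $0\le i<\ell$ put $a_i=(i+1)/(\ell+1)$, and at closed sites put $m_i=(a_{i-1}+a_i)/2$. In $F$, site $i<\ell$ outputs

$$
b_i=\begin{cases}
\mathbf 1\{\xi_0\le a_0\} & i=0,\\
\mathbf 1\{\xi_{i-1}>a_{i-1},\ \xi_i\le a_i\} & i\text{ open},\\
\mathbf 1\{\xi_i\le m_i\} & i\text{ closed},\ s_i=0,\\
\mathbf 1\{a_{i-1}<\xi_i\le a_i\} & i\text{ closed},\ s_i=1.
\end{cases}\tag{1}
$$

The model $F^*$ uses (1) with the same $m_i$ and with thresholds $a_i^*$, defined by $a_0^*=a_0-\delta$ and

$$
(1-a_{i-1}^*)a_i^*=(1-a_{i-1})a_i\quad(i\text{ open}),\qquad
a_i^*-a_{i-1}^*=a_i-a_{i-1}\quad(i\text{ closed}).\tag{2}
$$

Inductively, $a_i^*<a_i$, and $a_i^*\to a_i$ as $\delta\downarrow0$. Writing $a=a_{\ell-1}$ and $a^*=a^*_{\ell-1}$, define

$$g_0=\mathbf 1\{\xi_{\ell-1}>a\},\qquad g_1=\mathbf 1\{a^*<\xi_{\ell-1}\le 1-a+a^*\}.$$

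Both have mean $1-a$. Fix $\delta$ so small that all $a_i^*>0$, that $a_{i-1}^*<m_i<a_i^*$ at closed sites, and that $\rho=P(g_0=g_1)$ lies in $(0,1)$.

Site $\ell$ outputs the following bit $t$.

| | in $F$ | in $F^*$ |
|---|---|---|
| Type I | $g_0$ | $g_p$ |
| Type II | $g_0$ if $p=1$, and $g_{s_\ell}$ if $p=0$ | $g_{s_\ell}$ |

In type II with $p=0$, site $\ell-1$ outputs $(g_0,g_1)$ instead of $b_{\ell-1}$, in both models. Site 0 reports its output only in $c$, and reports zeros in $F^{c'}$ and $F^*$. This is the only dependence on $C$, and it is allowed because $V_0$ is shifted.

Run $n$ independent copies of this construction, with separate switch bits and a common $p$. The message bit of $M$ is the parity $\mu$ of the $n$ bits $t$. Every other variable on $\pi$ after $X$ copies its predecessor's message bit. Let $y$ be the event that the message bit of $Y$ is 1. Let $x'$ be the zero vector, and let $x$ have only its message bit equal to 1.

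Finally, if $D\ne X$, give its predecessor on $\pi$ a *gate bit*, which that predecessor's mechanism sets to 0. Unless the gate bit is 1, $D$ outputs zero in every bit except its message bit. A *test configuration* is one with gate bit 1, or any configuration if $D=X$.

#### Step 3: $F^{c'}$ and $F^*$ have the same data

Fix $v$ and the coins, and consider one copy. Suppose first that we are not in type II with $p=0$. All outputs are the same functions, in both models, of the events $\Lambda_i=\{b_i=1\}$ for $1\le i<\ell$ and $\Lambda_\ell=\{t=1\}$. By (2), each event has the same probability in both models.

Suppose that $\Lambda_i$ and $\Lambda_j$ use a common seed, where $i<j$. Then all sites strictly between them are closed, and in $F$ we have $\Lambda_i\subseteq\{\xi_{j-1}\le a_{j-1}\}$. So $\Lambda_i\subseteq\Lambda_j$ if $j$ is closed with $s_j=0$, and the two events are disjoint otherwise. The same relations hold in $F^*$.

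Every intersection of these events is therefore empty in both models, or reduces in both to the same subfamily of events with disjoint seeds. Its probability is the same in both. Inclusion–exclusion gives equality of the joint laws.

In type II with $p=0$, replace $\Lambda_{\ell-1}$ and $\Lambda_\ell$ by the three disjoint events on which $(g_0,g_1)$ takes each nonzero value. These are the same in both models. An earlier $\Lambda_i$ shares their seed only if site $\ell-1$ is closed. It is then disjoint from them, because $a_{\ell-2}<a^*$. The same argument applies.

#### Step 4: What the combined data force

Consider *any* two-population model with the complete data of $F$. Work with one copy and with test configurations. Equalities and inclusions are almost sure.

Read site 0 in $c$ and the other sites in $c'$. Site 1 has the same output in both subpopulations, because its holder $A$ is invariant. Hence every two consecutive sites have the joint law specified for $F$ in Step 2.

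The output of site $i$ is a function of $I_i$ alone. For a merged site, this holds because its two holders always agree. Changing a parent of only one holder cannot affect the output, and equal functions of two sets of independent latents depend only on the common latents.

For $i<\ell$, let $\mathcal U_i$ be the set of latents in $I_i\cap I_{i+1}$, and define

$$H_i(v)=\bigcup_{\tilde v}\bigl\{P(b_i(\tilde v)=1\mid\mathcal U_i)>0\bigr\}.$$

The union is over test configurations $\tilde v$ that agree with $v$ on the parents in $I_i\cap I_{i+1}$. In type II, we use $H_{\ell-1}$ only at $p=1$. The event $H_i(v)$ depends only on the inputs in $I_i\cap I_{i+1}$, and it contains $\{b_i(v)=1\}$.

*Exclusion rule.* Let $\Gamma$ be an event about the output of site $i+1$. Suppose that it excludes $\{b_i=1\}$ at every test configuration agreeing with $v$ on the parents in $I_{i+1}$. Then $\Gamma(v)$ excludes $H_i(v)$.

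Indeed, each $\tilde v$ in the union can be taken to agree with $v$ on those parents without changing $b_i(\tilde v)$. The events $\{b_i(\tilde v)=1\}$ and $\Gamma(v)$ are then disjoint, and they are conditionally independent given $\mathcal U_i$. So the product of their conditional probabilities vanishes.

We now prove by induction that

$$P(H_i(v))\ge a_i.\tag{3}$$

For $i=0$, this follows from $P(b_0=1)=a_0$.

If $i$ is open, the data give $b_{i-1}b_i=0$. Hence $\{b_i=1\}\subseteq H_i\setminus H_{i-1}$. By (S1), $H_{i-1}$ and $H_i$ are independent, so

$$(1-a_{i-1})a_i\le(1-P(H_{i-1}))P(H_i)\le(1-a_{i-1})P(H_i).$$

If $i$ is closed, we may regard $s_i$ as a fair coin independent of $(H_{i-1},H_i)$. For a switch $E$, this holds because $E$ reports $s_i$ and has no latent in $I_{i-1}\cup I_{i+1}$. For a switch $Z$, randomize its dedicated bit in $v$, which changes neither event.

The data and the exclusion rule give $b_i=1-s_i$ on $H_{i-1}$. Taking $s_i=0$ shows that $H_{i-1}\subseteq H_i$. Taking $s_i=1$ shows that

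$$P(H_i\setminus H_{i-1})\ge P(b_i=1\mid s_i=1)=a_i-a_{i-1}.$$

This proves (3).

In type I, and in type II with $p=1$, the data give $b_{\ell-1}t=0$ and $P(t=1)=1-a$. The exclusion rule and (3) now force

$$t(v)=1-\mathbf 1_{H_{\ell-1}(v)}.\tag{4}$$

#### Step 5: The PNS

Use the regime that sets every variable off $\pi$ to zero, with one exception. In type II, if the switch of site $\ell$ is a parent $Z$, assign its $n$ dedicated bits by independent fair coins. This $Z$ is off $\pi$, since it is a parent of $T$ other than $D$.

The copying and gating rules are almost sure statements about $R(v)$, so they hold in every compatible model. Under $x$ and $x'$, the variable $D$ has message bit 1 and 0 respectively, and its other bits are zero. The gate does not belong to a parent of $T$. So the two potential message bits of $Y$ are $\mu(v^1)$ and $\mu(v^0)$, for test configurations that differ only in $p$.

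*Type I.* By (4), $t$ does not depend on $D$. Every model that fits both data sets therefore has $c'$-PNS $=0$.

In $F^*$, the two potential message bits are the parities of the $n$ copies of $g_1$ and of $g_0$. None of $g_0$, $g_1$ and $g_0\oplus g_1$ is constant, so this pair tends to the uniform law on $\{0,1\}^2$. The PNS of $F^*$ thus tends to $1/4$ as $n\to\infty$.

If no two spouses share a parent in $\mathrm{De}(X)$, then $I_{\ell-1}\cap I_\ell$ contains no member of $\mathrm{De}(X)$. The chain has type I, and by (4) the only parents on which $t$ depends are non-descendants of $X$. Both conclusions then hold under the empty regime.

*Type II.* The PNS of $F^*$ is 0. In a model that fits both data sets, condition on the latents in $I_{\ell-1}$. By (4) and (S2), this fixes $\mu(v^1)$. It also fixes the $n$ reported pairs $(g_0,g_1)$ at $v^0$, while the vector of the $n$ bits $s_\ell$ remains uniform.

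The data give $t(v^0)=g_{s_\ell}$ in each copy. So $\mu(v^0)$ is conditionally fair unless $g_0=g_1$ in every copy, an event of probability $\rho^n$. Hence

$$\Bigl|\,c'\text{-PNS}-\tfrac12P(\mu(v^1)=1)\Bigr|\le\rho^n.$$

The probability $P(\mu(v^1)=1)$ is fixed by the data and tends to $1/2$.

In both types, the width of the combined bounds tends to 0. Meanwhile $F^{c'}$ and $F^*$ have the same data, and the difference between their PNS values tends to $1/4$. Fix $n$ so that both required widths hold with $\varepsilon/2$ in place of $\varepsilon$.

#### Step 6: Positivity

In $F$ and $F^*$, let each variable independently replace its output by a uniform value with probability $\eta$, using the same noise in both subpopulations. The data become positive, and the two models still have equal data in $c'$. Their PNS values converge to the unperturbed values as $\eta\downarrow0$.

Data and PNS are continuous functions of the joint law of response functions. By the compactness following Theorem 2.4, any limit of PNS values compatible with the perturbed combined data is compatible with the data of $F$. Both required widths therefore hold for small $\eta$. ∎

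### A.4 Proof of Proposition 3.3

Given an entirely shifted path, change its mechanisms in $c'$ so that they transmit whether $X=x$. Let $y$ hold exactly when this signal is on and an independent coin of bias $q$ shows heads. The data of $c$ are unchanged, and $c'$-PNS $=q$ for any $q\in[0,1]$.

If there is no such path, let every mechanism in $c$ be constant. In any compatible model, the invariant variables are then constant in $c'$ too. They cut every directed path from $X$ to $Y$, so $c'$-PNS $=0$. The perturbation in Step 6 gives positive data with upper bound at most $\varepsilon$. ∎
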